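\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\BRE}{\textsf{BRE}}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of the Second-Order Minimax Expansion\\ for Randomized Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sudijono, Dobriban and Tchetgen Tchetgen showed that the minimax risk for the sample average treatment effect with binary outcomes, over all designs and estimators, is $n^{-1}-K_An^{-4/3}+o(n^{-4/3})$, where $K_A$ is an Airy constant. We give a short, self-contained proof. When the potential outcomes are drawn i.i.d.\ from a suitable one-parameter family, the bias of every procedure obeys a Riccati inequality. The lower bound follows by evaluating this inequality at one point, supplied by the intermediate value theorem. The upper bound is a first-order Taylor expansion. The proof also gives more: $n^{-1}-K_An^{-4/3}$ is a lower bound for every $n$, and the minimax risk exceeds it by at most $4n^{-3/2}$.
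\end{abstract}

\section{Introduction}

An experimenter who wants to estimate an average treatment effect chooses both how to randomize and how to analyze the results. With $n$ units and binary outcomes, several familiar choices have worst-case mean squared error close to $1/n$. Sudijono, Dobriban and Tchetgen Tchetgen \cite{SDT} determined how much can be gained by optimizing the two choices together. The gain has order $n^{-4/3}$, and its constant comes from the Airy function.

Their proof first identifies the problem with a discrete binomial experiment. It then develops a van Trees inequality for that experiment and expands the resulting sums along a sequence of discretized priors. This paper shows that all three steps can be avoided.

\subsection{Main Results}

Unit $i\in\{1,\dots,n\}$ has fixed potential outcomes $Y_i(1),Y_i(0)$, and $\mathcal P$ denotes the list of all $2n$ of them. The estimand is
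\[
\tau=\frac1n\sum_{i=1}^n\Delta_i,\qquad \Delta_i:=Y_i(1)-Y_i(0).
\]
A \emph{design} $\mathscr A$ is a law for the assignment vector $A\in\{0,1\}^n$. An \emph{estimator} $\hat\tau$ is a real function of $A$ and the observed outcomes $Y_i=Y_i(A_i)$. The pair $(\mathscr A,\hat\tau)$ is a \emph{procedure}, with risk $R_n(\mathscr A,\hat\tau)=\E(\hat\tau-\tau)^2$ at $\mathcal P$. Put
\[
\mathfrak R_n^*:=\inf_{\mathscr A,\hat\tau}\ \sup_{\mathcal P\in\{0,1\}^{2n}}R_n(\mathscr A,\hat\tau).
\]
Write $a_1'\approx-1.019$ for the largest zero of $\Ai'$, and let $K_A:=-4^{1/3}a_1'\approx1.617$. The main theorem of \cite[Theorem 3.1]{SDT} is the expansion
\begin{equation}\label{eq:expansion}
\mathfrak R_n^*=\frac1n-\frac{K_A}{n^{4/3}}+o(n^{-4/3}).
\end{equation}
We prove that for every $n$ the remainder in \eqref{eq:expansion} lies in $[0,4n^{-3/2}]$.

Section \ref{sec:reduction} states a differential inequality that holds for all procedures. Section \ref{sec:risk} compares it with the corresponding differential equation to bound $\mathfrak R_n^*$, and Section \ref{sec:comparison} sets the argument beside the original one. Complete proofs are in the two appendices. They use only calculus, elementary probability, and three textbook facts about $\Ai$ listed in Appendix \ref{app:risk}.

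\subsection{Related Work}

The closest work is \cite{SDT}, which contains the only earlier proof of \eqref{eq:expansion} known to us. We take three things from it: the transformed outcomes, the Airy shrinkage estimator with its Riccati equation and Lipschitz properties, and the observation that a prior giving equal weight to $(0,0)$ and $(1,1)$ makes the design irrelevant. Everything we use about them is proved here. The method of \cite{SDT} descends from work of Levit \cite{Levit} and Bickel \cite{Bickel} on second-order minimaxity.

Hull \cite{Hull} independently found the reduction to a binomial experiment, and also proves $n\mathfrak R_n^*\to1$. Karwa and Airoldi \cite{KA} obtain this first-order limit within a theory of network experiments, a setting in which Kandiros, Harshaw and S\"avje \cite{KHS} had studied minimax rates. Sandoval et al.\ \cite{Sandoval} derive a design-based lower bound from i.i.d.\ potential outcomes by bounding the distance between the sample and superpopulation effects. We also draw the outcomes i.i.d., but keep the sample effect as the target throughout.

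Proving a minimax bound from a differential inequality for the bias is an idea of Hodges and Lehmann \cite{HL}, who started from the Cram\'er--Rao inequality. It was developed by Brown and Gajek \cite{BG} and Brown and Low \cite{BL}. Our lower bound belongs to this tradition. The new ingredient is a family of priors, and a parametrization of it, for which the inequality holds for the random target $\tau$ and has exactly the Airy form on the whole real line.

\section{Reduction to a Differential Inequality}\label{sec:reduction}

Both bounds start from one decomposition. Define
\[
Z_i:=(2A_i-1)(2Y_i-1),\qquad u_i:=Y_i(1)+Y_i(0)-1,\qquad \xi_i:=(2A_i-1)u_i.
\]
Checking the cases $A_i=1$ and $A_i=0$ gives $Z_i=\Delta_i+\xi_i$. The average $\bar Z$ of the $Z_i$, which is the centered Horvitz--Thompson estimator, therefore satisfies
\[
\bar Z=\tau+D,\qquad D:=\frac1n\sum_{i=1}^n\xi_i.
\]
Since $(A,Z)$ determines $(A,Y)$, every estimator can be written as $\hat\tau=\bar Z-G$ for some \emph{correction} $G=G(A,Z)$. Then
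\begin{equation}\label{eq:square}
n(\hat\tau-\tau)^2=nD^2-2nDG+nG^2.
\end{equation}

For $s\in\bR$, let $\E_s$ denote expectation when the pairs $(Y_i(1),Y_i(0))$ are drawn i.i.d., independently of $A$, from the law
\begin{equation}\label{eq:prior}
\begin{cases}
(0,0)\text{ or }(1,1), & \text{each with probability }\tfrac12e^{-|s|},\\
(1,0)\text{ if }s\ge0,\ \ (0,1)\text{ if }s<0, & \text{with probability }1-e^{-|s|}.
\end{cases}
\end{equation}
The exponential parametrization is chosen so that the cross term of \eqref{eq:square} becomes a derivative: $n\E_s[DG]=\frac{d}{ds}\E_sG$. This leads to the following inequality.

\begin{proposition}[Riccati inequality]\label{prop:inequality}
For every procedure, the function $\gamma(s):=\E_sG$ is bounded and continuously differentiable on $\bR$, and
\begin{equation}\label{eq:inequality}
n\,\E_s(\hat\tau-\tau)^2\ \ge\ 1-|s|-2\gamma'(s)+n\gamma(s)^2\qquad\text{for all }s\in\bR.
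\end{equation}
\end{proposition}

Here $-\gamma(s)$ is the bias of $\hat\tau$ under \eqref{eq:prior}. The design and the estimator enter the right side only through this function of one real variable.

\section{Analysis of the Minimax Risk}\label{sec:risk}

\begin{theorem}[Second-order expansion with explicit remainder]\label{thm:main}
For every $n\ge1$,
\[
\frac1n-\frac{K_A}{n^{4/3}}\ \le\ \mathfrak R_n^*\ \le\ \frac1n-\frac{K_A}{n^{4/3}}+\frac{4}{n^{3/2}}.
\]
In particular, \eqref{eq:expansion} holds.
\end{theorem}

The proof uses a function $g$ that makes the right side of \eqref{eq:inequality} constant. Fix $n$, set $\kappa:=K_An^{-1/3}$, and for $t\ge0$ define
\[
\phi(t):=\Ai\bigl(a_1'+(n/4)^{1/3}t\bigr),\qquad g(t):=-\frac2n\,\frac{\phi'(t)}{\phi(t)}.
\]
Because $\Ai'(a_1')=0$, we have $g(0)=0$. Thus $g$ extends to an odd, continuously differentiable function on $\bR$.

\begin{proposition}[The Airy correction]\label{prop:airy}
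The function $g$ has the following properties on $\bR$.
\begin{enumerate}
\item[(a)] $1-|t|-2g'(t)+ng(t)^2=1-\kappa$, and $g(t)\to\pm\infty$ as $t\to\pm\infty$.
\item[(b)] The functions $ng^2$ and $2g'$ are $1$-Lipschitz.
\item[(c)] $2g'(t)\le\kappa$ and $|t|\,g'(t)\le\sqrt{|t|/n}$.
\end{enumerate}
\end{proposition}

The two halves of Theorem \ref{thm:main} can now be explained quickly. For the upper bound, use independent fair assignment (\BRE) and the correction $G=g(\bar Z)$. Linearizing $g$ at $\tau$ bounds the expectation of \eqref{eq:square} by the expression in (a), up to $4n^{-1/2}$. For the lower bound, the bounded function $\gamma$ must cross $g$, which runs from $-\infty$ to $\infty$. At the last crossing $\gamma=g$ and $\gamma'\le g'$, so there the right side of \eqref{eq:inequality} is at least $1-\kappa$.

\begin{remark}[Bounded outcomes and the reduced model]
The lower bound uses only binary configurations, while the upper bound is proved for all $\mathcal P\in[0,1]^{2n}$. So Theorem \ref{thm:main} also holds for outcomes in $[0,1]$. Similarly, the upper bound uses only \BRE\ and functions of $\bar Z$. So the theorem also holds for the minimax risk over these procedures, which is the reduced risk $\rho_n^*$ of \cite{SDT}.
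\end{remark}

\begin{remark}[Least favorable priors]\label{rem:prior}
The theorem needs no prior on $s$, but one is easy to supply. If $s$ has density proportional to $\phi(|s|)^2$, then every procedure has average risk at least $n^{-1}-K_An^{-4/3}$ under the resulting mixture of the laws \eqref{eq:prior}. These mixtures are therefore asymptotically least favorable. The verification is at the end of Appendix \ref{app:risk}.
\end{remark}

\section{Comparison to the Original Proof}\label{sec:comparison}

The main saving is in the lower bound. In \cite[Appendices B and C]{SDT} it has four stages:
\begin{enumerate}
\item a reduction to the binomial experiment, using permutation invariance and a minimax theorem;
\item a further reduction to odd estimators, and a discrete van Trees inequality;
\item a discretization of the Airy prior;
\item asymptotic evaluations of a normalizing constant and two information sums, by Riemann sums, truncation and tail estimates.
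\end{enumerate}
Here these are replaced by the product rule and the intermediate value theorem. The sample size stays fixed and no error term arises. The only estimates behind \eqref{eq:inequality} are $\E_sG^2\ge(\E_sG)^2$ and $e^{-|s|}\ge1-|s|$.

The upper bound is closer to the original, and for $n\ge5$ the estimator is the same. Taylor's formula takes the place of a Stein identity for Rademacher sums. The regularity of $g$ comes from one integral identity, in place of asymptotic expansions of $\Ai'/\Ai$ and its derivative. These two changes give the explicit remainder and cover bounded outcomes at no extra cost.

\section{Discussion}

The constant $K_A$ has a direct meaning in this proof. The term $-|s|$ in \eqref{eq:inequality} records that a binary unit with a nonzero effect adds no noise to $\bar Z$. The number $1-K_An^{-1/3}$ is the level at which the matching Riccati equation has a solution increasing from $-\infty$ to $\infty$, and no bounded function can avoid such a solution.

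We have not reproved the other results of \cite{SDT}, namely the exact identity $\mathfrak R_n^*=\rho_n^*$ and the theorems on admissibility and survey experiments. None of them is needed for \eqref{eq:expansion}. We also do not claim that the order $n^{-3/2}$ of our remainder is optimal.

\begin{thebibliography}{99}

\bibitem{Bickel} P. J. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. \emph{Ann. Statist.} 9 (1981), 1301--1309.

\bibitem{BG} L. D. Brown and L. Gajek. Information inequalities for the Bayes risk. \emph{Ann. Statist.} 18 (1990), 1578--1594.

\bibitem{BL} L. D. Brown and M. G. Low. Information inequality bounds on the minimax risk (with an application to nonparametric regression). \emph{Ann. Statist.} 19 (1991), 329--337.

\bibitem{HL} J. L. Hodges, Jr. and E. L. Lehmann. Some applications of the Cram\'er--Rao inequality. \emph{Proc. Second Berkeley Symp. Math. Statist. Probab.} (1951), 13--22.

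\bibitem{Hull} P. Hull. Robust experimental design and estimation with bounded potential outcomes. arXiv:2608.09812, 2026.

\bibitem{KHS} V. Kandiros, C. Harshaw and F. S\"avje. A design-based minimax theory for network experiments. arXiv:2608.04909, 2026.

\bibitem{KA} V. Karwa and E. M. Airoldi. Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560, 2026.

\bibitem{Levit} B. Ya. Levit. On asymptotic minimax estimates of the second order. \emph{Theory Probab. Appl.} 25 (1981), 552--568.

\bibitem{DLMF} \emph{NIST Digital Library of Mathematical Functions}, Chapter 9: Airy and Related Functions.

\bibitem{Sandoval} R. J. Sandoval, S. Balakrishnan, A. Feller, M. I. Jordan and I. Waudby-Smith. On nonasymptotic confidence intervals for treatment effects in randomized experiments. arXiv:2601.11744, 2026.

\bibitem{SDT} T. Sudijono, E. Dobriban and E. Tchetgen Tchetgen. Sharp minimax theory for randomized experiments. arXiv:2608.13822, 2026.

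\end{thebibliography}

\appendix

\section{Proofs for Section \ref{sec:reduction}}

\begin{proof}[Proof of Proposition \ref{prop:inequality}]
Under \eqref{eq:prior}, and given $A$, the pairs $(Z_i,\xi_i)$ are i.i.d.\ with a law that does not depend on $A$. Namely, $(Z_i,\xi_i)$ equals $(1,1)$ or $(-1,-1)$ with probability $\frac12e^{-|s|}$ each, and equals $(\sgn s,0)$ otherwise. In particular, $n\E_sD^2=e^{-|s|}$. For $z=\pm1$, the probability that $Z_i=z$ is
\[
p_s(z)=\frac12+\frac z2\int_0^se^{-|t|}\,dt,
\]
and hence
\begin{equation}\label{eq:score}
\frac{d}{ds}\,p_s(z)=\frac z2\,e^{-|s|}=\E_s\bigl[\xi_i\mathbf 1\{Z_i=z\}\mid A\bigr].
\end{equation}
The finite sum
\[
\gamma(s)=\sum_{a\in\{0,1\}^n}\ \sum_{z\in\{\pm1\}^n}\mathscr A(a)\,G(a,z)\prod_{i=1}^np_s(z_i)
\]
is bounded and continuously differentiable in $s$. By the product rule, \eqref{eq:score} and independence across units,
\[
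\gamma'(s)=\sum_{i=1}^n\E_s[\xi_iG]=n\E_s[DG].
\]
Taking expectations in \eqref{eq:square} now gives
\[
n\E_s(\hat\tau-\tau)^2=e^{-|s|}-2\gamma'(s)+n\E_sG^2\ \ge\ 1-|s|-2\gamma'(s)+n\gamma(s)^2.\qedhere
\]
\end{proof}

\section{Proofs for Section \ref{sec:risk}}\label{app:risk}

We use the following standard facts \cite[\S\S9.2, 9.7, 9.9]{DLMF}: $\Ai''(x)=x\Ai(x)$; $\Ai>0$ on $[a_1',\infty)$; and $\Ai(x)$ and $\Ai'(x)$ are $O(e^{-x})$ as $x\to\infty$.

\begin{proof}[Proof of Proposition \ref{prop:airy}]
Since $g$ is odd, and $g^2$ and $g'$ are even, it suffices to work on $t\ge0$. There $\phi>0$ and $\phi''=\frac n4(t-\kappa)\phi$. Differentiating $g$ gives
\[
2g'\phi^2=\frac4n(\phi')^2-(t-\kappa)\phi^2.
\]
Dividing by $\phi^2$ gives the equation in (a). Moreover, the right side has derivative $-\phi^2$ and vanishes at infinity, so
\[
2g'(t)\phi(t)^2=\int_t^\infty\phi^2>0.
\]
Thus $g$ is increasing and nonnegative. Also $ng^2=t-\kappa+2g'\to\infty$, which completes (a).

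Using the monotonicity of $g$ and then $ng\phi^2=-(\phi^2)'$, we find
\[
0\le(ng^2)'(t)\,\phi(t)^2=ng(t)\int_t^\infty\phi^2\le\int_t^\infty ng\phi^2=\phi(t)^2.
\]
So $(ng^2)'\in[0,1]$, and by (a), $2g''=(ng^2)'-1\in[-1,0]$. This proves (b). It also shows that $g'$ is nonincreasing and that $ng(t)^2\le t$. Therefore $2g'(t)\le2g'(0)=\kappa$ and $tg'(t)\le g(t)\le\sqrt{t/n}$, which is (c).
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Fix $\mathcal P\in[0,1]^{2n}$ and use \BRE. The $\xi_i$ are then independent and symmetric, with $|\xi_i|=|u_i|$. Both of $\Delta_i\pm u_i$ lie in $[-1,1]$, so $u_i^2\le|u_i|\le1-|\Delta_i|$. Hence
\[
\E D=0,\qquad v:=n\E D^2=\frac1n\sum_{i=1}^nu_i^2\le1-|\tau|,\qquad \E D^4\le3(\E D^2)^2\le\frac3{n^2}.
\]
By Cauchy--Schwarz, $\E|D|\le n^{-1/2}$ and $\E|D|^3\le2n^{-3/2}$.

We must find an estimator with $n\E(\hat\tau-\tau)^2\le1-\kappa+4n^{-1/2}$. If $n\le4$, then $\kappa<2\le4n^{-1/2}$, and $\hat\tau=\bar Z$ suffices because $v\le1$. So let $n\ge5$, in which case $\kappa<1$, and take $G=g(\bar Z)=g(\tau+D)$. Proposition \ref{prop:airy}(b) gives
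\[
|G-g(\tau)-g'(\tau)D|\le\frac{D^2}4,\qquad nG^2\le ng(\tau)^2+|D|.
\]
Substituting into \eqref{eq:square},
\begin{align*}
n\E(\hat\tau-\tau)^2
&\le v\bigl(1-2g'(\tau)\bigr)+ng(\tau)^2+\frac n2\,\E|D|^3+\E|D|\\
&\le(1-|\tau|)\bigl(1-2g'(\tau)\bigr)+ng(\tau)^2+2n^{-1/2}\\
&=1-\kappa+2|\tau|g'(\tau)+2n^{-1/2}\\
&\le1-\kappa+4n^{-1/2}.
\end{align*}
The second line uses $2g'\le\kappa<1$, the third uses Proposition \ref{prop:airy}(a), and the last uses Proposition \ref{prop:airy}(c) with $|\tau|\le1$.
\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Fix any procedure, with $\gamma$ as in Proposition \ref{prop:inequality}. The continuous function $g-\gamma$ tends to $\pm\infty$ at $\pm\infty$. It therefore has a largest zero $s$, and it is positive to the right of $s$. Thus $\gamma(s)=g(s)$ and $\gamma'(s)\le g'(s)$. A maximum is at least an average, so \eqref{eq:inequality} and Proposition \ref{prop:airy}(a) give
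\[
n\sup_{\mathcal P\in\{0,1\}^{2n}}R_n(\mathscr A,\hat\tau)\ \ge\ n\E_s(\hat\tau-\tau)^2\ \ge\ 1-|s|-2g'(s)+ng(s)^2\ =\ 1-\kappa.
\]
Dividing by $n$ completes the proof.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:prior}]
Let $Q(s):=\phi(|s|)^2$, so that $Q'=-ngQ$, and let $w:=\gamma-g$. Subtracting the equation in Proposition \ref{prop:airy}(a) from \eqref{eq:inequality} gives
\[
Q\,\bigl\{n\E_s(\hat\tau-\tau)^2-(1-\kappa)\bigr\}\ \ge\ Q\,(-2w'+2ngw+nw^2)\ \ge\ -2(Qw)'.
\]
Since $Qw\to0$ at $\pm\infty$, the integral of the left side over $\bR$ is nonnegative.
\end{proof}

\end{document}
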